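\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPD}{\operatorname{OPD}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Cor}{\operatorname{Corr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}

\title{Sharp bounds for the ordinal pattern dependence of time series with independent windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the ordinal pattern dependence $\OPD_h$ of two jointly stationary time series without ties can be if their simultaneous windows of $g+1$ observations are independent. The answer changes exactly at $h=2g^2$. The supremum is at most $1/2$ for $h\le 2g^2$, equals $1/2$ for $2g\le h\le 2g^2$, and exceeds $1/2$ for every $h>2g^2$. As $h/g^2\to\infty$, its distance from $1$ is asymptotic to $(3\sqrt6/4)\,g/\sqrt h$. For $h=g+1$, the autoregressive example of Betken, Dehling, N\"u{\ss}gen and Schnurr yields at most $1/h!$. We show that the supremum is at least $1/31$, while over Gaussian processes it lies between $1/(4h-1)$ and $C(\log h/h)^{1/5}$. For Gaussian processes with $\OPD_1=0$, the range of $\OPD_2$ is exactly $(-1/3,5/13)$. We also prove the conjecture of these authors that $\OPD_2\neq0$ for their Gaussian AR(1) process with a scaled rotation matrix, whenever that matrix is not diagonal.
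\end{abstract}

\section{Introduction}

Ordinal pattern dependence, introduced in \cite{schnurr} on the basis of the patterns of \cite{bandtpompe}, compares the rankings of two time series within a moving window. Its estimators are well understood under short-range dependence \cite{schnurrdehling} and in long-range dependent Gaussian models \cite{nuessgen}. It comes with a parameter, the order $h$, and different orders may see different kinds of dependence.

This last point was examined by Betken, Dehling, N\"u{\ss}gen and Schnurr \cite[Section 5]{bdns}, who followed two lines. (I) They constructed a Gaussian AR(2) process with $\OPD_1=0$ for which simulations put $\OPD_2$ between $0.1$ and $0.25$, and they sketched an analogue for every order $h$. In these examples the two series are independent on each window of order $h-1$. (II) They exhibited a Gaussian AR(1) process with $\OPD_1=0$ and conjectured that it has $\OPD_2\ne0$. The axiomatic part of \cite{bdns} was later corrected in \cite{silbernagel} and is not used here. To our knowledge, the conjecture has remained open, and it has not been determined how far the examples in (I) can be improved.

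For classical rank correlations, questions of this type are answered by exact regions. See \cite{schreyer} for Kendall's $\tau$ and Spearman's $\rho$, and \cite{ansari} for the range of Spearman's $\rho$ when Gini's $\gamma$ vanishes. In our setting the constraints come from stationarity. The main finding is a quadratic delay: after independence on windows of order $g$, ordinal pattern dependence cannot exceed $1/2$ up to order $2g^2$, and it can at every larger order.

Section~\ref{sec:main} contains this result and the behavior beyond the threshold. Section~\ref{sec:first} deals with dependence that first appears at order $h$, where Gaussian and general processes behave differently. There we also find the exact Gaussian range for $h=2$ and prove the conjecture. Section~\ref{sec:kendall} shows that multivariate Kendall's $\tau$ has no quadratic delay. The longer proofs are collected in Section~\ref{sec:proofs}.

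\section{Ordinal pattern dependence and independent windows}\label{sec:main}

Throughout, $(X_i,Y_i)$, $i\in\Z$, is a stationary bivariate process without ties, that is, $\Pr(X_i=X_j)=\Pr(Y_i=Y_j)=0$ for $i\ne j$. We write $\bX^{(h)}=(X_0,\dots,X_h)$ and $\bY^{(h)}=(Y_0,\dots,Y_h)$. The word Gaussian always means jointly Gaussian.

\subsection{Ordinal pattern dependence}

The ordinal pattern $\Pi(x_0,\dots,x_h)$ is the permutation that sorts $x_0,\dots,x_h$. Put
\[
p_h=\Pr\big(\Pi(\bX^{(h)})=\Pi(\bY^{(h)})\big),\qquad
q_h=\sum_\pi\Pr\big(\Pi(\bX^{(h)})=\pi\big)\Pr\big(\Pi(\bY^{(h)})=\pi\big).
\]
Both sequences are nonincreasing in $h$. Stationarity gives $0<\Pr(X_0<X_1)<1$, so $q_h<1$. The ordinal pattern dependence of order $h$ is
\[
\OPD_h=\frac{p_h-q_h}{1-q_h}=1-\frac{1-p_h}{1-q_h}.
\]

\begin{definition}
Let $\C_g$ be the class of processes for which $\bX^{(g)}$ and $\bY^{(g)}$ are independent. For $1\le g<h$, let $M(g,h)$ be the supremum of $\OPD_h$ over $\C_g$.
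\end{definition}

For a process in $\C_g$, ordinal pattern dependence and multivariate Kendall's $\tau$ vanish at all orders up to $g$. By Lemma~\ref{lem:real} below, $M(g,h)$ does not change if we admit only processes with continuous marginals that are absolutely regular at an exponential rate.

\subsection{The threshold $h=2g^2$}

\begin{theorem}\label{thm:threshold}
Let $1\le g<h$.
\begin{enumerate}
\item[(i)] If $h\le2g^2$, then $M(g,h)\le 1/2$. Equality holds for $2g\le h\le 2g^2$.
\item[(ii)] If $h>2g^2$, then $M(g,h)>1/2$.
\item[(iii)] In all cases, $M(g,h)\ge 1/2-2^{-(h-g)/2}$.
\end{enumerate}
\end{theorem}

Thus the level $1/2$ is approached exponentially fast after order $g$, but it cannot be exceeded until after order $2g^2$. To describe what happens then, put
\[
\lambda=\frac h{g^2},\qquad N(t)=2t-\Big(1+\frac1g\Big)t^2,\qquad \varphi(z)=1-\max\{1-z,0\}^2,
\]
\[
K(g,h)=\inf_{0<t\le1/2}\ \frac{N(t)}{\varphi(N(t)+\lambda t^2)} .
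\]
Letting $t\to0$ shows that $K(g,h)\le1/2$. Suppose that $\lambda\ge2$. Then $N(t)+\lambda t^2$ is increasing on $(0,1/2]$ and reaches $1$ there. From that point on, the ratio equals the increasing function $N(t)$. Hence the infimum may be restricted to those $t$ with
\begin{equation}\label{eq:feasible}
0<t\le1/2,\qquad N(t)+\lambda t^2\le1 .
\end{equation}

\begin{theorem}\label{thm:beyond}
If $h\ge2g^2$, then
\[
K(g,h)\le 1-M(g,h)\le\frac{K(g,h)}{1-h^{-1/2}} .
\]
\end{theorem}

The upper bounds on $M(g,h)$ in both theorems use only the independence of the two sequences of $g$ consecutive increment signs. For example, $\OPD_h>1/2$ forces these sign sequences to be dependent already for $g=\lceil\sqrt{h/2}\,\rceil$. For $g=1$, independence of the signs is equivalent to $\OPD_1=0$. So the supremum of $\OPD_2$ subject to $\OPD_1=0$ is $1/2$.

\begin{corollary}
Along any sequence of pairs $g<h$, we have $M(g,h)\to1$ if and only if $h/g^2\to\infty$. In that case
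\[
1-M(g,h)\sim\frac{3\sqrt6}{4}\,\frac{g}{\sqrt h}.
\]
\end{corollary}

\begin{proof}
Since $\varphi(z)\le2z$ and $N(t)\ge 2t^2$, we have $K(g,h)\ge1/(2+\lambda)$. With Theorem~\ref{thm:threshold}(i), this proves necessity. Now let $\lambda\to\infty$. By \eqref{eq:feasible} we may take $t=s/\sqrt\lambda$ with $0<s\le1$. Uniformly in $s$, we have $N(t)=2t(1+o(1))$ and $0\le\varphi(N(t)+s^2)-\varphi(s^2)\le2N(t)$. Therefore
\[
\frac1{K(g,h)}=(1+o(1))\sqrt\lambda\,\max_{0\le s\le1}\Big(s-\frac{s^3}2\Big)+O(1).
\]
The maximum is $(2/3)^{3/2}$, and Theorem~\ref{thm:beyond} applies.
\end{proof}

\section{Dependence that first appears at order $h$}\label{sec:first}

\subsection{The case $h=g+1$}

The example of order $h$ in \cite{bdns}, in its stationary version, is
\begin{equation}\label{eq:arh}
\binom{X_i}{Y_i}=\begin{pmatrix}a&b\\ b&-a\end{pmatrix}\binom{X_{i-h}}{Y_{i-h}}+\zeta_i,\qquad a^2+b^2<1,
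\end{equation}
with i.i.d.\ standard Gaussian vectors $\zeta_i$. The $2h$ entries of $\bX^{(h-1)}$ and $\bY^{(h-1)}$ are i.i.d. So the process belongs to $\C_{h-1}$, and $\OPD_h\le p_h\le p_{h-1}=1/h!$. The next theorem replaces this factorial decay by polynomial decay among Gaussian processes, and removes the decay altogether in general.

\begin{theorem}\label{thm:step}
Let $h\ge2$.
\begin{enumerate}
\item[(i)] We have $M(h-1,h)\ge1/31$. The bound improves to $1/7$ if $3\nmid h$, and to $1/5$ if $h$ is odd.
\item[(ii)] The supremum of $\OPD_h$ over the Gaussian processes in $\C_{h-1}$ is at least $1/(4h-1)$.
\item[(iii)] There is an absolute constant $C$ such that every stationary Gaussian process without ties satisfies
\[
\OPD_h\le\OPD_{h-1}+C\Big(\frac{\log h}{h}\Big)^{1/5}.
\]
In particular, the supremum in (ii) is at most $C(\log h/h)^{1/5}$.
\end{enumerate}
\end{theorem}

\subsection{The Gaussian case $h=2$}

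For a Gaussian process, let $D_i$ and $E_i$ be the increments $X_i-X_{i-1}$ and $Y_i-Y_{i-1}$, scaled to variance one. By \cite[Proposition 4]{bdns}, $\OPD_1=\frac2\pi\arcsin\Cor(D_1,E_1)$. If this vanishes, the law of $(D_1,E_1,D_2,E_2)$ is determined by
\[
r=\Cor(D_1,D_2),\quad r'=\Cor(E_1,E_2),\quad c_+=\Cor(D_1,E_2),\quad c_-=\Cor(E_1,D_2).
\]
Let $u$ and $v$ be the probabilities that $\bX^{(2)}$ and $\bY^{(2)}$ are monotone. Then $r=-\cos\pi u$ and $r'=-\cos\pi v$. Moreover $u,v\in(0,1)$, because $r=-1$ would produce ties and $r=1$ would contradict stationarity. By invariance under negation and time reversal, the two monotone patterns of $\bX^{(2)}$ have probability $u/2$ each and the other four have probability $(1-u)/4$ each; see \cite{bandtshiha}. Hence
\begin{equation}\label{eq:q2}
q_2=\tfrac12uv+\tfrac14(1-u)(1-v).
\end{equation}

\begin{theorem}\label{thm:range}
Every stationary Gaussian process without ties and with $\OPD_1=0$ satisfies
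\[
-\frac13<\OPD_2<\frac5{13}.
\]
Each value in this interval is attained by a Gaussian AR(2) process in $\C_1$.
\end{theorem}

The conjecture of \cite{bdns} is a special case of the following result, whose proof needs no formula for four-dimensional orthant probabilities.

\begin{theorem}\label{thm:conj}
If a stationary Gaussian process without ties has $\OPD_1=0$ and $c_+=-c_-\neq0$, then $\OPD_2<0$.
\end{theorem}

\begin{proof}
Put $U=D_1+D_2$, $V=D_2-D_1$, $U'=E_1+E_2$ and $V'=E_2-E_1$. Then $\Cov(U,V')=2c_+$ and $\Cov(V,U')=-2c_+$, and the other four covariances vanish. So the pairs $(U,V')$ and $(V,U')$ are independent, and their correlations have opposite signs.

The indicators of monotonicity of $\bX^{(2)}$ and $\bY^{(2)}$ are $I=1_{\{|U|>|V|\}}$ and $I'=1_{\{|U'|>|V'|\}}$. A monotone pattern is determined by the sign of $U$, and a non-monotone one by the signs of $U$ and $V$. With $s_1=\sgn(UU')$ and $s_2=\sgn(VV')$, this gives
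\[
p_2=\tfrac12\E\big[II'(1+s_1)\big]+\tfrac14\E\big[(1-I)(1-I')(1+s_1)(1+s_2)\big].
\]
Replacing $(U,V')$ by $(-U,-V')$ preserves the joint law as well as $I$ and $I'$, and it changes the signs of $s_1$ and $s_2$. The terms linear in $s_1$ or $s_2$ therefore vanish. By \eqref{eq:q2},
\begin{equation}\label{eq:twoterms}
p_2-q_2=\tfrac34\Cov(I,I')+\tfrac14\E\big[(1-I)(1-I')\sgn(UV')\sgn(VU')\big].
\end{equation}

By \v Sid\'ak's inequality \cite{sidak}, every centered Gaussian pair satisfies
\[
\Pr(|Z_1|\le z_1,|Z_2|\le z_2)\ge\Pr(|Z_1|\le z_1)\Pr(|Z_2|\le z_2).
\]
Equivalently, a bounded decreasing function of $|Z_1|$ and a bounded increasing function of $|Z_2|$ have nonpositive covariance. Let $F(z)=\Pr(|U|>z)$ and $G(z)=\Pr(|V'|<z)$. We apply the inequality to $(U,V')$, conditionally on $(V,U')$, and then to $(V,U')$:
\[
\E[II']\le\E\big[F(|V|)G(|U'|)\big]\le\E F(|V|)\,\E G(|U'|)=uv .
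\]
So the first term in \eqref{eq:twoterms} is nonpositive.

Given all four absolute values, the two signs in the second term are independent. The conditional mean of each has strictly the sign of the corresponding correlation, as one sees by comparing the Gaussian density at $(z_1,z_2)$ and $(z_1,-z_2)$. This is trivial for correlation $\pm1$. Hence the second term is negative if $\Pr(I=I'=0)>0$. Otherwise it is zero, and then $\Cov(I,I')=-(1-u)(1-v)<0$.
\end{proof}

\begin{example}
Consider the stationary Gaussian AR(1) process with standard innovations and matrix $\left(\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right)$, where $a^2+b^2<1$. By \cite[Lemma 3]{bdns}, it has $\OPD_1=0$, $c_+=-b$ and $c_-=b$. Thus $\OPD_2<0$ for every $b\ne0$, which proves the conjecture. For $b=0$ the two series are independent.
\end{example}

\section{A comparison with multivariate Kendall's $\tau$}\label{sec:kendall}

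The multivariate Kendall's $\tau$ of \cite{grothe}, studied for time series in \cite{bdns}, is the correlation of $1_{\{\bX\le\tilde\bX\}}$ and $1_{\{\bY\le\tilde\bY\}}$, where $(\tilde\bX,\tilde\bY)$ is an independent copy of $(\bX,\bY)$. Theorem~\ref{thm:threshold}(i) has no counterpart for this coefficient.

\begin{example}
Take the process \eqref{eq:arh} with lag $g+1$ and $a=0$. It belongs to $\C_g$. As $b\uparrow1$, the standardized windows $\bX^{(2g+1)}$ and $\bY^{(2g+1)}$ converge jointly in law to $(Z,Z')$ and $(Z',Z)$, where $Z$ and $Z'$ are independent standard Gaussian vectors in $\mathbb R^{g+1}$. In the limit the two indicators coincide. Hence $\tau(\bX^{(2g+1)},\bY^{(2g+1)})\to1$.
\end{example}

Within $\C_g$, Kendall's $\tau$ can thus be arbitrarily close to $1$ at order $2g+1$. For ordinal pattern dependence this requires $h/g^2\to\infty$.

\section{Proofs}\label{sec:proofs}

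\subsection{Upper bounds for $M(g,h)$}

\begin{proof}[Proof of the upper bounds on $M(g,h)$ in Theorems \ref{thm:threshold} and \ref{thm:beyond}]
Let $x_i=1_{\{X_i<X_{i-1}\}}$ and $y_i=1_{\{Y_i<Y_{i-1}\}}$ mark the descents. We assume only that the words $(x_1,\dots,x_g)$ and $(y_1,\dots,y_g)$ are independent. Put $\delta=1-p_h$. Since $1-\OPD_h\ge\delta$ and $K(g,h)\le1/2$, we may assume that $\delta<1/2$.

\emph{Step 1: a dominant word.} The two words agree with probability greater than $1/2$. So some word has probability $\alpha>1/2$ for $x$. By stationarity this word is constant. After replacing $(X,Y)$ by $(-X,-Y)$ if necessary, it is the zero word. Let $\beta$ be its probability for $y$. Then $\alpha\beta+(1-\alpha)(1-\beta)>1/2$, so $\beta>1/2$. Put
\[
t=\sqrt{(1-\alpha)(1-\beta)}\in(0,1/2).
\]
By the inequality of arithmetic and geometric means, $\alpha\beta\le(1-t)^2$.

\emph{Step 2: the first descent.} For $1\le j\le g$, let $u_j=\Pr(x_1=\dots=x_{j-1}=0,\ x_j=1)$, and define $v_j$ in the same way for $y$. By stationarity, both sequences are nonincreasing. Their sums are $1-\alpha$ and $1-\beta$. Hence
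\[
\theta=\frac{gu_g}{1-\alpha},\qquad\theta'=\frac{gv_g}{1-\beta},\qquad\sigma=\sqrt{\theta\theta'}
\]
lie in $[0,1]$. Define
\[
d=\frac1g+\Big(1-\frac1g\Big)(1-\sigma)^2\le1,\qquad k=\Big(\lambda-\frac1g\Big)\sigma^2 .
\]
Write $u_j=u_g+(u_j-u_g)$, and likewise for $v_j$. Bounding the inner product of the two nonnegative remainders by the product of their sums, we get
\[
\sum_{j=1}^gu_jv_j\le t^2\Big[\frac1g+\Big(1-\frac1g\Big)(1-\theta)(1-\theta')\Big]\le dt^2,\qquad (h-g)u_gv_g=kt^2 .
\]

If the patterns of order $h$ agree, then either both windows are increasing, or they have their first descent at a common step $j$. The latter has probability at most $u_jv_j$ for $j\le g$. For $j>g$ its probability is at most $u_gv_g$, by independence on the steps $j-g+1,\dots,j$. Let $m$ be the probability that both windows of order $h$ are increasing. Considering all $h$ steps, and then only the first $g$ steps, we obtain
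\[
1-m\le\delta+(d+k)t^2,\qquad \delta\ge1-\alpha\beta-dt^2\ge\delta_0:=2t-(1+d)t^2>0 .
\]
Moreover, $1-q_h\le1-m^2=\varphi(1-m)$. The function $\varphi$ is concave, nondecreasing and nonnegative on $[0,\infty)$, so $\delta/\varphi(\delta+c)$ is nondecreasing in $\delta$ for every $c\ge0$. It follows that
\begin{equation}\label{eq:key}
1-\OPD_h\ge\frac{\delta_0}{\varphi(\delta_0+(d+k)t^2)} .
\end{equation}
As a function of $\sigma$, the sum $d+k$ is convex, with values $1$ at $0$ and $\lambda$ at $1$. Thus
\begin{equation}\label{eq:convex}
d+k\le1+(\lambda-1)\sigma .
\end{equation}

\emph{Step 3: the case $d+k\le2$.} We show that the right-hand side of \eqref{eq:key} is at least $1/2$. Put $z=\delta_0+(d+k)t^2=t(2-t+kt)$. If $z\ge1$, then $\varphi(z)=1$ and $\delta_0\ge1-2t^2\ge1/2$. If $z<1$, then
\[
2\delta_0-\varphi(z)=t^2\big[(2-t+kt)^2-2(d+k)\big].
\]
For $k\ge1$ the bracket is at least $4-4=0$. For $k<1$ it is at least
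\[
\frac{(3+k)^2}4-2(1+k)=\frac{(1-k)^2}4\ge0 .
\]
By \eqref{eq:convex}, this case covers all $\lambda\le2$, which proves the upper bound in Theorem~\ref{thm:threshold}(i).

\emph{Step 4: the case $d+k>2$.} Now $\lambda>2$. We claim that
\[
\frac{d+k}\lambda\le1-(1-\sigma)^2 .
\]
For $\sigma\ge1/2$, \eqref{eq:convex} bounds the left-hand side by $1-(1-\sigma)/2$, which suffices. For $\sigma<1/2$, we use $d\le1<k$ to bound it by $2k/\lambda\le2\sigma^2\le2\sigma-\sigma^2$.

Put $t'=t\sqrt{(d+k)/\lambda}$. The claim gives $t-t'\ge t(1-\sigma)^2/2\ge t^2(1-\sigma)^2$. Since $t+t'\le1$,
\[
N(t)-N(t')\ge\Big(1-\frac1g\Big)(t-t')\ge\Big(1-\frac1g\Big)(1-\sigma)^2t^2=N(t)-\delta_0 .
\]
So $\delta_0\ge N(t')$, while $(d+k)t^2=\lambda t'^2$. By the monotonicity used for \eqref{eq:key},
\[
1-\OPD_h\ge\frac{N(t')}{\varphi(N(t')+\lambda t'^2)}\ge K(g,h).\qedhere
\]
\end{proof}

\subsection{Two lemmas on constructions}

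Patterns depend only on increments. The first lemma allows us to ignore both stationarity of the levels and mixing.

\begin{lemma}\label{lem:real}
Let $(X_i,Y_i)$ have stationary increments and no ties. Assume that $(X_i-X_{i-1})_{1\le i\le g}$ and $(Y_i-Y_{i-1})_{1\le i\le g}$ are independent. Then, for each $h$, the law of $(\Pi(\bX^{(h)}),\Pi(\bY^{(h)}))$ is a limit of the corresponding laws of processes in $\C_g$ that have continuous marginals and are absolutely regular at an exponential rate.
\end{lemma}

\begin{proof}
Let $\Theta$ and $\Theta'$ be uniform on $[0,L)$, independent of each other and of the process. Reduce $\Theta+X_i-X_0$ and $\Theta'+Y_i-Y_0$ modulo $L$. The result is stationary, has uniform marginals and has independent windows of order $g$. It has no ties, except for countably many values of $L$. As $L\to\infty$, the probability that the reduction changes a pattern of order $h$ tends to zero.

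Take independent copies $(X^k,Y^k)$, $k\in\Z$, of this new process. Fix $n>4g$. Independently of the copies, let $(T_k)$ be a stationary renewal process on $\Z$ with gaps uniform on $\{n,n+1\}$, and let $\nu=2/(2n+1)$ be its intensity. Attach i.i.d.\ marks $d_k$ that take each value $j$ with $|j|<g$ with probability $\nu$, and equal $g$ otherwise. Define
\[
\hat X_i=X^k_i\quad(T_k\le i<T_{k+1}),\qquad \hat Y_i=Y^k_i\quad(T_k+d_k\le i<T_{k+1}+d_{k+1}).
\]
This process is stationary and has no ties. Each series changes its copy at most once during the steps $1,\dots,g$. A change at a given step has probability $\nu$. Changes of $\hat X$ at step $i$ and of $\hat Y$ at step $j$ have joint probability $\nu\Pr(d_0=j-i)=\nu^2$. Thus the two positions of change, with ``none'' as a possible value, are independent. Given the marked renewal process, the two windows of order $g$ are independent, and the law of each depends only on its own position of change. Hence $(\hat X,\hat Y)\in\C_g$. As $n\to\infty$, both windows of order $h$ come from one and the same copy with probability tending to one.

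Finally, let $s>2n$. Given the marked renewal process, the observations at times $\le0$ and at times $\ge s$ are independent. Their conditional laws depend only on the marked points up to time $g$ and from time $s-g$ on, respectively. The marked renewal process is a function of an irreducible aperiodic finite Markov chain. The coefficients of absolute regularity therefore decay exponentially.
\end{proof}

The second lemma breaks ties in the same way in both series, without creating dependence on short windows. Fix an integer $\ell\ge1$. Let $(W_i)$ be i.i.d.\ standard Gaussian. Let $(P_i)$ be independent of it and $\ell$-periodic, with $P_1,\dots,P_\ell$ i.i.d.\ standard Gaussian. Put
\begin{equation}\label{eq:noise}
\xi_i=W_i+P_i,\qquad\eta_i=W_i-P_i .
\end{equation}
Then $\Cov(\xi_i,\eta_j)=0$ for $|i-j|<\ell$, whereas $\xi_i-\xi_j=\eta_i-\eta_j=W_i-W_j$ whenever $\ell\mid i-j$.

\begin{lemma}\label{lem:ties}
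Let $(S_i,S_i')$ be integer valued with stationary increments, and independent of $(W_i)$. Assume that the first $g$ increments of $S$ are independent of those of $S'$, and that ties in either series occur only at lags divisible by some $\ell>g$. Let $\Pi$ and $\Pi'$ be the patterns of $S$ and $S'$ on $\{0,\dots,h\}$, with ties broken according to $W$. Put
\[
p=\Pr(\Pi=\Pi'),\qquad q=\sum_\pi\Pr(\Pi=\pi)\Pr(\Pi'=\pi).
\]
If $q<1$, then $M(g,h)\ge(p-q)/(1-q)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:real} to $(S_i+\varepsilon\xi_i,\,S'_i+\varepsilon\eta_i)$, with noise independent of $(S,S')$, and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Lower bounds for $M(g,h)$}

The examples below are mixtures of periodic configurations. For a single permutation, the description of consecutive pattern frequencies by cycles is due to \cite{borga}. Interlaced arithmetic progressions as in \eqref{eq:interlace} are familiar from the theory of periodic infinite permutations \cite{fonderflaass}.

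\begin{proof}[Proof of the lower bounds on $M(g,h)$ in Theorems \ref{thm:threshold}(i), (ii) and \ref{thm:beyond}]
Let $h\ge2g$, let $t$ satisfy \eqref{eq:feasible}, and put $e=t/g$. Choose a pair of subsets of $\Z$ from the following table, and translate both by a common shift that is uniform over a period.
\[
\begin{array}{llll}
&\text{descents of }S&\text{descents of }S'&\text{probability}\\ \hline
\text{(a)}&\emptyset&\emptyset&m:=1-N(t)-he^2\\
\text{(b)}&h\Z&h\Z&he^2\\
\text{(c), }1\le j<g&(g+j)\Z&j+(g+j)\Z&(g+j)e^2\\
\text{(c$'$), }1\le j<g&j+(g+j)\Z&(g+j)\Z&(g+j)e^2\\
\text{(d)}&2g\Z&g+2g\Z&2g\big(e-(2g-1)e^2\big)
\end{array}
\]
All probabilities are nonnegative. Those in the last three rows add up to $2ge-(g^2+g)e^2=N(t)$, so the total is $1$.

Let $x_i$ and $y_i$ be the indicators of the two random sets. From the table,
\[
\Pr(x_0=1)=\Pr(y_0=1)=e,\qquad\Pr(x_0=y_j=1)=e^2\quad(|j|<g).
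\]
Each of the words $(x_1,\dots,x_g)$ and $(y_1,\dots,y_g)$ contains at most one $1$. These identities therefore show that the words are independent. Let $S$ and $S'$ start at $0$ and have increments $1-(g+1)x_i$ and $1-(g+1)y_i$. Then $S_i\equiv S_i'\equiv i$ modulo $g+1$, and Lemma~\ref{lem:ties} applies with $\ell=g+1$.

The patterns agree in rows (a) and (b). They disagree in the other rows, since there the two sets are disjoint and the periods are at most $2g\le h$. Hence $1-p=N(t)$. The patterns $\Pi$ and $\Pi'$ have the same law, and the increasing pattern occurs exactly in row (a). Let $\mu$ be the largest probability of any other pattern. Such a pattern has a descent at a fixed step, so $\mu\le e$. Consequently,
\begin{equation}\label{eq:qbound}
1-q\ge1-m^2-\mu(1-m)\ge(1-m^2)(1-e).
\end{equation}
Since $1-m=N(t)+\lambda t^2$, Lemma~\ref{lem:ties} gives
\[
1-M(g,h)\le\frac{N(t)}{(1-e)\,\varphi(N(t)+\lambda t^2)} .
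\]
Letting $t\downarrow0$ yields $M(g,h)\ge1/2$ for $h\ge2g$, which completes Theorem~\ref{thm:threshold}(i). Since $he^2\le1$, taking the infimum over \eqref{eq:feasible} completes Theorem~\ref{thm:beyond}.

Now let $h>2g^2$. Then $h\ge3g$. We need a better bound on $\mu$ as $e\downarrow0$. In row (d), the pattern $\Pi$ determines the shift, and each shift has probability at most $e$. Given the shift, exactly $g+1$ of the indices $i\in\{0,\dots,2g-1\}$ have one descent among the steps $i+1,\dots,i+g+1$. Each of them gives a tie $S_i=S_{i+g+1}$ inside the window. These tied pairs form a forest, and a class of $n$ tied entries has $n!\ge2^{n-1}$ orders. So there are at least $2^{g+1}$ equally likely ways of breaking the ties. Rows (b), (c) and (c$'$) have total probability $O(e^2)$. Therefore $\mu\le2^{-g-1}e+O(e^2)$.

Insert this bound and $1-m=2ge+(h-g^2-g)e^2$ into the first inequality of \eqref{eq:qbound}. We obtain
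\[
(1-q)-2(1-p)\ge\big(2(h-2g^2)-g2^{-g}\big)e^2+O(e^3).
\]
The coefficient of $e^2$ is at least $3/2$. For small $e$ we thus have $(1-p)/(1-q)<1/2$, which proves Theorem~\ref{thm:threshold}(ii).
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:threshold}(iii) and \ref{thm:step}(i)]
Let $n\in\{2,3\}$, and let $\ell\ge2$ be coprime to $n$. Define $c(i)\in\{0,\dots,n-1\}$ by $\ell c(i)\equiv i$ modulo $n$. With $\Theta$ and $\Theta'$ independent and uniform modulo $n$, put
\begin{equation}\label{eq:interlace}
S_i=i-\ell c(i+\Theta),\qquad S_i'=i-\ell c(i+\Theta').
\end{equation}
Ties occur only at lags divisible by $\ell$, and $S_i=S_{i+\ell}$ holds exactly when $c(i+\Theta)\ne n-1$. The increment signs of $S$ form a nonconstant $n$-periodic sequence, and two consecutive signs determine $\Theta$. For $h\ge2$ and $\ell>g$, Lemma~\ref{lem:ties} therefore applies with $p=\Pr(\Theta=\Theta')=1/n$.

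First take $n=2$, and let $\ell$ be the smallest odd integer greater than $g$. Put $j=h-\ell+1\ge h-g-1$. The window contains $\lfloor j/2\rfloor$ disjoint tied pairs for one value of $\Theta$, and $\lceil j/2\rceil$ for the other. Hence
\[
q=\tfrac14\big(2^{-\lfloor j/2\rfloor}+2^{-\lceil j/2\rceil}\big)\le2^{-(h-g)/2}.
\]
Since $q\le1/2$, we get $M(g,h)\ge1/2-q$. This is Theorem~\ref{thm:threshold}(iii). If $h=g+1$ is odd, then $j=1$ and $q=3/8$, which gives $1/5$.

Next let $h=g+1$ with $3\nmid h$, and take $n=3$ and $\ell=h$. Two of the three values of $\Theta$ produce a tie. So $q=\frac19(1+\frac12+\frac12)=\frac29$, which gives $1/7$.

Finally, let $h=g+1$ with $3\mid h$, and take $n=3$ and $\ell=g$. Here we need a different noise. Let $\kappa$ and $b_i$, $i\in\Z$, be fair signs. Let $R_i$, $R_i'$, $i\in\Z$, and the initial values $\xi_0,\dots,\xi_{g-1},\eta_0,\dots,\eta_{g-1}$ be uniform on $[0,1)$. All of these variables are independent of each other and of $(\Theta,\Theta')$. The relations
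\[
\xi_{i+g}=\xi_i+\varepsilon b_iR_i,\qquad\eta_{i+g}=\eta_i+\varepsilon\kappa b_iR_i'\pmod 1
\]
define a stationary process with values in $[0,1)^2$. Its two windows of order $g$ are independent, because $b_0$ and $\kappa b_0$ are. Apply Lemma~\ref{lem:real} to $(S_i+\xi_i,\,S_i'+\eta_i)$ and let $\varepsilon\downarrow0$. In the limit, a tie at $(i,i+g)$ is broken by $b_i$ in $S$ and by $\kappa b_i$ in $S'$. One value of $\Theta$ gives both of the ties $(0,g)$ and $(1,g+1)$. The other two values give one tie each. Hence
\[
p=\Pr(\Theta=\Theta',\ \kappa=1)=\tfrac16,\qquad q=\tfrac19\big(\tfrac14+\tfrac12+\tfrac12\big)=\tfrac5{36},
\]
and $(p-q)/(1-q)=1/31$.
\end{proof}

\subsection{Gaussian processes}

\begin{proof}[Proof of Theorem \ref{thm:step}(ii)]
Let $X_i=A\cos(2\pi i/h)+B\sin(2\pi i/h)+\varepsilon\xi_i$, and define $Y_i$ in the same way from $A'$, $B'$ and $\eta_i$. Here $A,B,A',B'$ are standard Gaussian, independent of each other and of the noise \eqref{eq:noise} with $\ell=h$. This Gaussian process belongs to $\C_{h-1}$.

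Write the first sinusoid as $R\cos(2\pi i/h-\Theta)$. Two of its values at $i=0,\dots,h-1$ can coincide only if $\Theta$ is a multiple of $\pi/h$. So almost surely it shows one of at most $2h$ patterns of order $h-1$. The probability $q^*$ that the two sinusoids show the same pattern is therefore at least $1/(2h)$. As $\varepsilon\downarrow0$, the tie between the times $0$ and $h$ is broken in both series by the sign of $W_h-W_0$. Thus $p_h\to q^*$ and $q_h\to q^*/2$, so that $\OPD_h\to q^*/(2-q^*)\ge1/(4h-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}(iii)]
For Gaussian processes, $q_h\le q_{h-1}\le q_1=1/2$. Together with $p_h\le p_{h-1}$, this gives
\[
\OPD_h-\OPD_{h-1}\le\frac1{1-q_{h-1}}-\frac1{1-q_h}\le4(q_{h-1}-q_h).
\]
The right-hand side depends only on the separate laws of $X$ and $Y$, so we may take the two series independent. Then $q_{h-1}-q_h$ is the probability of the event $B$ that the patterns agree on $\{0,\dots,h-1\}$ but not on $\{0,\dots,h\}$. On $B$, let $j<h$ be the largest index for which $X_h-X_j$ and $Y_h-Y_j$ have opposite signs. We may assume that $h$ is large. Fix an integer $1\le n\le h/4$. We split $B$ into three parts.

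\emph{Part 1: $j\ge n$.} On this event, the patterns disagree on each window $\{i,\dots,i+h-1\}$ with $1\le i\le n$. Its time shifts by $0,\dots,n$ are therefore disjoint, and its probability is at most $1/n$.

\emph{Part 2: no short period.} Say that a pattern of $h$ entries has period $r$ if its first $h-r$ entries are ordered in the same way as its last $h-r$ entries. Two occurrences of a pattern with least period $r$ start at least $r$ steps apart. So its probability is at most $1/r$ under every stationary law. By independence, the probability of a common pattern on $\{0,\dots,h-1\}$ with least period greater than $n$ is at most $1/n$.

\emph{Part 3: $j<n$, and the common pattern has least period $r\le n$.} The two series order the times $j$ and $h-r$ alike, and the times $j$ and $h$ differently. So in one of them, say $X$, the value $X_j$ lies between $X_{h-r}$ and $X_h$. Put
\[
L=h-r-j\ge h/2,\qquad\Delta_i=X_{i+r}-X_i,\qquad U_i=X_{j+L+i}-X_{j+i}.
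\]
We claim that
\begin{equation}\label{eq:transport}
|U_0|\le|\Delta_{h-r}|,\qquad\sum_{i=j}^{j+L-1}|\Delta_i|\le\sum_{i=0}^{r-1}|U_i| .
\end{equation}
The first inequality follows from the position of $X_j$. For the second, note that by periodicity the matching $X_i\mapsto X_{i+r}$ from $\{X_j,\dots,X_{j+L-1}\}$ to $\{X_{j+r},\dots,X_{j+r+L-1}\}$ preserves order. On the real line, the order-preserving matching minimizes the sum of distances. Compare it with the matching that fixes the common points and sends $X_{j+i}$ to $X_{j+L+i}$ for $0\le i<r$.

For fixed $j$ and $r$, we now bound the probability of \eqref{eq:transport}. Let $\sigma_\Delta>0$ and $\sigma_U>0$ be the standard deviations of $\Delta_i$ and $U_i$. Put $\rho=\sigma_\Delta/\sigma_U$ and $\gamma=2\sqrt{\log h}$. Outside an event of probability at most $2(r+1)h^{-2}$, we have $|\Delta_{h-r}|\le\gamma\sigma_\Delta$ and $|U_i|\le\gamma\sigma_U$ for all $0\le i<r$. In that case \eqref{eq:transport} has two consequences:
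\begin{itemize}
\item $|U_0|\le\gamma\sigma_\Delta$. This has probability at most $\gamma\rho$.
\item At least half of the $L$ variables $|\Delta_i|$ in \eqref{eq:transport} are at most $2\gamma\sigma_Ur/L$. By Markov's inequality, applied to their number, this has probability at most $4\gamma r/(L\rho)$.
\end{itemize}
The smaller of these bounds is at most their geometric mean $2\gamma\sqrt{r/L}$. Hence \eqref{eq:transport} has probability at most $C_1\sqrt{r\log h/h}$ for an absolute constant $C_1$.

Given $X$, the series $Y$ shows the same pattern with probability at most $1/r$. We sum over $j$, over $r$ and over the two series, and add Parts 1 and 2:
\[
\Pr(B)\le\frac2n+2n\sum_{r=1}^n\frac{C_1}r\sqrt{\frac{r\log h}h}\le\frac2n+4C_1n^{3/2}\sqrt{\frac{\log h}h}.
\]
It remains to choose $n=\lfloor(h/\log h)^{1/5}\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
Put $w=(u+v)/2$, $Z_i=\sgn(D_iE_i)$ and $f=\Pr(Z_1\ne Z_2)$. The $Z_i$ are fair signs, so $\Pr(Z_1=Z_2=1)=(1-f)/2$. Moreover, $Z_1\ne Z_2$ holds exactly when one of the two windows is monotone and the other is not. In particular, $f\ge|u-v|$.

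\emph{Lower bound.} We have to show that $3p_2>4q_2-1$. By \eqref{eq:q2},
\[
4q_2-1=3uv-2w\le w(3w-2),
\]
which settles the case $w<2/3$. Let $f_0$ be the probability that neither window is monotone. Then $f+2f_0=2-2w$. The patterns agree if $Z_1=Z_2=1$ and both windows are monotone. Hence $p_2\ge(1-f)/2-f_0=w-1/2$. Finally, $3(w-1/2)-w(3w-2)\ge1/2$ on $[2/3,1]$.

\emph{Upper bound.} We have to show that $13p_2-8q_2<5$. Since $p_2\le(1-f)/2$, it suffices that
\[
13f>3-16q_2=(1-2w)(6w-1)+3(u-v)^2 .
\]
As $(u-v)^2\le f$, this follows from
\begin{equation}\label{eq:goal}
10f>(1-2w)(6w-1).
\end{equation}
The inequality \eqref{eq:goal} is trivial unless $1/6\le w\le1/2$, which we now assume.

The projection of $Z_i$ onto the second Wiener chaos is $(2/\pi)D_iE_i$. Therefore
\begin{equation}\label{eq:chaos}
4f=\E(Z_1-Z_2)^2\ge\frac4{\pi^2}\E(D_1E_1-D_2E_2)^2=\frac8{\pi^2}(1-rr'-c_+c_-).
\end{equation}
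The Cauchy--Schwarz inequality for $D_1+D_2$ and $E_1+E_2$ gives
\[
c_+c_-\le\tfrac14(c_++c_-)^2\le(1+r)(1+r').
\]
Put $\chi=\cos\pi w\in[0,1]$ and $\psi=\pi(u-v)/2\in[-\pi/2,\pi/2]$. Since $\chi(1-\cos\psi)\le\sin^2\psi$, we get
\[
1-rr'-c_+c_-\ge-(r+r')-2rr'=2\chi\cos\psi-2\chi^2+2\sin^2\psi\ge2\chi(1-\chi).
\]
By concavity, $\chi\ge1-2w$ and $1-\chi=2\sin^2(\pi w/2)\ge4w^2$. As $\pi^2<10$, \eqref{eq:chaos} yields
\[
10f\ge16w^2(1-2w).
\]
The inequality $16w^2>6w-1$ holds for all real $w$, so \eqref{eq:goal} follows for $w<1/2$.

For $w=1/2$ we only need $f>0$. If $f=0$, then $u=v=1/2$ and $r=r'=0$, and \eqref{eq:chaos} forces $c_+=c_-=\pm1$. By stationarity, $D_{i+2}=D_i$ for all $i$. The variance of $X_{2i}-X_0$ is then unbounded, which is impossible.

\emph{Attainment.} Let $\Omega$ be the convex set of matrices $\left(\begin{smallmatrix}r&c_+\\c_-&r'\end{smallmatrix}\right)$ of operator norm less than $1$. Each of them gives a nonsingular law of $(D_1,E_1,D_2,E_2)$. Prescribe the autocovariances $L$, $L-\frac12$, $L-1-r$ for $X$ at lags $0,1,2$, and the same with $r'$ for $Y$. Prescribe further
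\[
\Cov(X_i,Y_j)=0\quad(|i-j|\le1),\qquad\Cov(X_0,Y_2)=-c_+,\qquad\Cov(Y_0,X_2)=-c_- .
\]
The increments then have the required covariances. The associated quadratic form in $(a,b)\in\mathbb R^3\times\mathbb R^3$ equals $L\big((\sum a_i)^2+(\sum b_i)^2\big)$ plus a fixed form that is positive definite on the subspace $\sum a_i=\sum b_i=0$. It is therefore positive definite for large $L$. Every positive definite block Toeplitz matrix with $3\times3$ blocks is the covariance matrix of three consecutive observations of a stationary Gaussian vector AR(2) process \cite{whittle}. Our process belongs to $\C_1$.

Since $\OPD_2$ is continuous on the connected set $\Omega$, it remains to approach the two endpoints. Let $r=r'=0$ and $c_+=c_-\uparrow1$. In the limit $D_2=E_1$ and $E_2=D_1$, so the patterns agree exactly when $D_1E_1>0$. Thus $p_2\to1/2$, $q_2=3/16$ and $\OPD_2\to5/13$.

For the other endpoint, approach the boundary point of $\Omega$ at which $D_2+\mathrm iE_2=\mathrm e^{\mathrm i\omega}(D_1+\mathrm iE_1)$, where $\pi/2<\omega<\pi$. Let $\vartheta$ be the argument of $D_1+\mathrm iE_1$. Agreement requires that $\vartheta$, $\vartheta+\omega/2$ and $\vartheta+\omega$ all lie in $(0,\pi/2)$ modulo $\pi$. Since $\omega/2<\pi/2$, they would lie in the same interval of length $\pi/2$, which is impossible. So $p_2=0$, while $u=v=1-\omega/\pi$. As $\omega\uparrow\pi$, we get $q_2\to1/4$ and $\OPD_2\to-1/3$.
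\end{proof}

\section{Conclusion and Outlook}

Independence on short windows restricts ordinal pattern dependence on much longer ones. The bound $1/2$ holds exactly up to order $2g^2$, and beyond that order the largest value is given by a one-dimensional minimization, up to a relative error of order $h^{-1/2}$ in its distance from $1$. Dependence that first appears at order $h$ can be of constant size, but for Gaussian processes its positive part tends to zero at a polynomial rate. At order two, the Gaussian range is now known exactly, as is the sign in the conjecture of \cite{bdns}.

Several questions remain open. We have not determined $M(g,h)$ exactly for $g<h<2g$. The Gaussian exponents $1$ and $1/5$ in Theorem~\ref{thm:step} do not match, and we expect the true order to be $1/h$. Finally, for $g\ge2$ the upper bounds in Theorems~\ref{thm:threshold} and \ref{thm:beyond} assume independent sign sequences, and we make no such claim under the condition $\OPD_1=\dots=\OPD_g=0$ alone.

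\end{document}
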